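# Optimal Hardness of Maximizing Agreements with Monomials Using Constant-Depth Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider samples on which some monomial is almost always correct, and ask whether a learner gains anything by returning a weighted vote of many monomials. For votes of total weight $W$, Feldman proved that the agreement rate is NP-hard to approximate within $1+\frac1W-\epsilon$, a bound that disappears as $W$ grows. We show that, unless $\mathsf{NP}=\mathsf{RP}$, no factor below the trivial 2 is achievable for any polynomial number of monomials and arbitrary weights. The result extends to constant-depth circuits of any polynomial size that contain up to $n^\delta$ threshold gates, and it holds when the best monomial errs on only a $2^{-\log^{1-\lambda}n}$ fraction of the examples. For $\mathsf{AC}^0$ hypotheses we exclude every inverse-polynomial advantage over guessing. The proof turns a formula into a random projection that preserves a large monomial if the formula is satisfiable, and collapses every small circuit if it is not.

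## 1 Introduction

Agnostic learning of monomials asks for a hypothesis that fits the data nearly as well as the best monomial. One of the two constant functions always agrees with half of the examples, so the best agreement rate is trivially approximable within a factor of 2. Feldman [13] proved that any smaller constant factor is NP-hard when the hypothesis must itself be a monomial.

At the end of that work he considers a stronger learner, whose output is a threshold of monomials with integer weights of total magnitude $W$. Boosting produces hypotheses of this kind. He extracts one good monomial from a good threshold and obtains hardness within $1+\frac1W-\epsilon$ [13, Corollary 18]. The extraction needs the threshold to have error below $\frac1{W+1}$, so it says little about large votes. Later work gives the factor $2-\epsilon$ for constant $W$ [17], but a polynomial-time learner can afford $n^{100}$ monomials on $n$ variables. Is there a real trade-off, in which a large enough vote beats the factor 2?

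We show that there is none at any polynomial size.

**Theorem 1** *Let $c\ge1$ and $\epsilon>0$ be constants. Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time algorithm approximates the best agreement rate of a monotone monomial within $2-\epsilon$ by returning an arbitrarily weighted threshold of $n^c$ monomials.*

Some bound on the size is necessary, because a DNF with one term per example can fit any sample optimally.

Theorem 1 is a special case of a result about circuits. Let $\mathsf{CIR}(d,s,k)$ be the class of depth-$d$ circuits with at most $s$ gates of unbounded fan-in, of which at most $k$ are threshold gates with real weights and the rest are AND and OR gates. Negations are free.

**Theorem 2** *For all constants $c,d\ge1$ and $\lambda\in(0,1)$ there is $\delta>0$ such that it is* NP*-hard, under randomized reductions, to distinguish the following cases for a sample over $\{0,1\}^n$.*

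1. *Some monotone monomial has agreement rate at least $1-2^{-\log^{1-\lambda}n}$.*
2. *Every circuit in $\mathsf{CIR}(d,n^c,n^\delta)$ has agreement rate at most $\frac12+n^{-\delta}$, and every circuit in $\mathsf{CIR}(d,n^c,0)$ has agreement rate at most $\frac12+n^{-c}$.*

A learner running in time $n^c$ cannot write down a larger circuit. So, unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time algorithm with $\mathsf{AC}^0$ hypotheses is a weak agnostic learner for monomials, even in the sense of inverse-polynomial advantage. This covers decision trees, DNF and CNF formulas of any polynomial size.

There are also consequences for minimizing disagreements and for learning without noise.

**Corollary 3** *For all $c,d,\lambda$ there is $\delta>0$ such that, unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time algorithm with hypotheses in $\mathsf{CIR}(d,n^c,n^\delta)$ approximates the least disagreement rate of a monotone monomial within $2^{\log^{1-\lambda}n}$.*

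**Corollary 4** *Theorem 2 remains true if its first case is replaced by the following: a monotone read-once DNF with at most $\log^\lambda n$ terms agrees with every example.*

Our proof uses the method of random restrictions in place of a dictatorship test. From a low-error PCP we build a set system, and from the set system a random projection, which fixes most variables and identifies the others in groups. If the input formula is unsatisfiable, the projection lowers the width of any narrow DNF by one, at the cost of a few queries. It also lowers the degree of any polynomial threshold function by one, at the cost of a small error. A constant number of projections therefore turn a circuit into a decision tree of constant depth. If the formula is satisfiable, a monomial built from a satisfying assignment passes through all the projections intact.

### 1.1 Related Work

Feldman, Gopalan, Khot and Ponnuswami [14] obtain the factor $2-2^{-\log^{1-\lambda}n}$ for monomial hypotheses, assuming that NP has no randomized quasi-polynomial algorithms. The gap between $1-\epsilon$ and $\frac12+\epsilon$, for constant $\epsilon$, was extended to CNF hypotheses of constant width by Khot and Saket [21], and to halfspaces by Feldman, Guruswami, Raghavendra and Wu [15].

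The strongest result of this type that we know is due to Ghoshal and Saket [17]. It allows any function of a constant number of halfspaces, and they ask about functions of polynomial thresholds. Theorem 2 covers all these classes, since a polynomial threshold function of constant degree is a threshold of polynomially many monomials. Our reduction is randomized, whereas those of [15, 17] are deterministic. Constant-degree hypotheses were previously handled for halfspace targets over the reals [4].

For noiseless DNF, Alekhnovich et al. [2] proved hardness with unions of halfspaces as hypotheses. Hirahara [19] allows arbitrary programs, but only of size within an $n^{o(1)}$ factor of the target. Cavalar et al. [6] treat monotone circuits under an exponential time hypothesis.

Hardness for unrestricted hypotheses is known under average-case assumptions [8], and there are obstacles to basing it on NP-hardness [3]. On the algorithmic side, monomials can be agnostically learned in time $2^{\tilde O(n^{1/3})}$ [9].

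Several of our tools are borrowed.

- Lowering the width of a DNF one step at a time follows Furst, Saxe and Sipser [16] (see also Ajtai [1]). Random projections were used for depth hierarchies in [18], and restrictions of threshold gates are studied in [7, 20].
- The set system combines the list argument of Dinur and Safra [12] with amplification by a random disperser [24].
- Ghoshal and Saket [17] encode noise by a uniform string and signal by a unit vector, and then apply a Littlewood–Offord bound to a halfspace. Claim 14 uses the same device.

What is new is a projection whose switching property is guaranteed by unsatisfiability and which, in the satisfiable case, spares a single monomial.

## 2 Preliminaries and Notation

Logarithms are binary. We reduce from the satisfiability of a formula $\phi$ of size $v$, and take $v$ to be sufficiently large. A quantity is *negligible* if it is $v^{-\omega(1)}$. Hidden constants may depend on $c,d,\lambda$, and we may assume that $c$ and $d$ are integers.

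A $w$-DNF is a disjunction of terms with at most $w$ literals each, so a 0-DNF is a constant. A decision tree of depth $w$ can be written as a $w$-DNF and as a real polynomial of degree at most $w$. Polynomials on the Boolean cube are taken to be multilinear. The function $\mathrm{sgn}$ has values $-1,0,1$.

### 2.1 The Problem

A *sample* is a multiset of examples $(x,b)\in\{0,1\}^n\times\{0,1\}$. The *agreement rate* of $h$ is the fraction of examples with $h(x)=b$. We write $\mathsf{MMon}$ for the class of monotone monomials and follow the notation of [13].

**Definition 5** *An $\alpha$-approximation algorithm for $\mathsf{MMon}/\mathcal H$-MA returns $h\in\mathcal H$ whose agreement rate is at least $1/\alpha$ times that of every monotone monomial. An $\alpha$-approximation algorithm for $\mathsf{MMon}/\mathcal H$-MD returns $h\in\mathcal H$ whose disagreement rate is at most $\alpha$ times that of every monotone monomial.*

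Our reductions succeed with probability $1-o(1)$. An efficient algorithm for the target problem would therefore give $\mathsf{NP}\subseteq\mathsf{BPP}$, which is equivalent to $\mathsf{NP}=\mathsf{RP}$.

It is convenient to work with the disjunctions $\mathrm{OR}_V(x)=\bigvee_{i\in V}x_i$. Complementing all coordinates and labels turns these into monotone monomials and preserves the classes $\mathsf{CIR}(d,s,k)$.

### 2.2 Anti-Concentration

We need two facts about random polynomials. First, let $q$ be a multilinear polynomial of degree at most $w$ in independent symmetric variables $\eta_i$ with $\mathbf E\eta_i^4\le9(\mathbf E\eta_i^2)^2$. Bonami's lemma [23, Section 9.1] gives $\mathbf Eq^4\le9^w(\mathbf Eq^2)^2$. By the Paley–Zygmund inequality,

$$\Pr\left[|q|\ge\tfrac12\sqrt{\mathbf Eq^2}\right]\ge\tfrac12\,9^{-w}.\tag{1}$$

The second fact is a polynomial Littlewood–Offord theorem.

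**Theorem 6 (Meka, Nguyen and Vu [22])** *Let $q$ be a multilinear polynomial of degree $w$ in independent uniform signs. Suppose that $r\ge2$ of its monomials of degree $w$ are pairwise disjoint and have coefficients of magnitude at least $a>0$. Then $q$ lies in any given interval of length $a$ with probability $O\big(w^{4/3}r^{-1/(4w+1)}\sqrt{\log r}\big)$.*

For $w\le K$ with $K$ constant, this bound is $O(r^{-1/(6K)})$.

## 3 Hardness of Approximating MMon/CIR-MA and MMon/CIR-MD

### 3.1 The Proof System

We start from the PCP of Dinur, Fischer, Kindler, Raz and Safra.

**Theorem 7 ([10]; see also [11, Theorem 1.5])** *For every constant $\beta\in(0,1)$ there are a constant $D$ and a polynomial-time algorithm that maps $\phi$ to a list of constraints, each on $D$ variables over an alphabet $\Sigma$ of size $2^{O(\log^\beta v)}$. If $\phi$ is satisfiable, some assignment satisfies all the constraints. Otherwise, every assignment satisfies at most a $2^{-\log^\beta v}$ fraction of them.*

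Fix $\beta=1-\lambda/2$ and put

$$G=\left\lfloor 2^{(\log^\beta v)/(4D+2)}\right\rfloor .$$

The soundness error is then at most $G^{-4D-2}$. Also $|\Sigma|=G^{O(1)}$, and $e^{-G}$ is negligible. By adding symbols that no constraint accepts, we may assume $|\Sigma|\ge G$. Let $\ell=\mathrm{poly}(v)$ be the number of constraints. By repeating the list, we may assume $\ell\ge v$.

### 3.2 Block Systems

**Definition 8** *A* block system *for $\phi$ consists of a set $X$ of points, a partition of $X$ into $m$ blocks, and a sampler for a random set $N\subseteq X$, with the following properties.*

1. *If $\phi$ is satisfiable, some set $Z\subseteq X$ meets every block and has $\Pr[N\cap Z\ne\emptyset]\le2/G$.*
2. *If $\phi$ is unsatisfiable, every set of $\ell$ points from distinct blocks is disjoint from $N$ with probability at most $e^{-G}$.*

We will make $m$ much larger than $\ell$. This leaves room to apply property 2 several times, and so to capture whole sets of points. For a constant $K$, let $N_K$ be the union of $K$ independent copies of $N$.

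**Lemma 9** *Let $\phi$ be unsatisfiable. Consider $\ell^{K+1}$ nonempty sets of at most $K$ points each, such that no block meets two of them. Except with negligible probability, at least $\ell$ of these sets are contained in $N_K$.*

**Proof:** List each set as a $K$-tuple, repeating points if necessary. For $j=1,\dots,K$, divide the remaining tuples into groups of $\ell$. The $j$th points of a group lie in distinct blocks, so the $j$th copy of $N$ contains one of them except with probability $e^{-G}$. Keep one such tuple from each group.

The groups at step $j$ depend only on the earlier copies of $N$. Hence, except with probability $K\ell^Ke^{-G}$, we end with $\ell$ tuples, all contained in $N_K$. □

### 3.3 Creating Block Systems

**Theorem 10** *There are an integer constant $C$ and a randomized algorithm that, given $\phi$ and $m\ge\ell$, runs in time $\mathrm{poly}(m)$ and with probability $1-o(1)$ outputs a block system with $m$ blocks and $|X|\le m^C$.*

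**Proof:** Let $t=\lceil\log m/\log G\rceil$, and choose $m$ independent uniform $t$-tuples of constraints. For a fixed set of fewer than $\ell/G$ constraints, the probability that $\ell$ of the tuples lie entirely inside it is at most $\binom m\ell G^{-t\ell}\le1/\ell!$. So, with probability at least $1-2^\ell/\ell!$, any $\ell$ of the tuples together contain at least a $1/G$ fraction of the constraints. Assume that this holds.

Each tuple gives one block. Its points are the sequences $(\sigma_1,\dots,\sigma_t)$ in which $\sigma_j$ is a satisfying assignment to the $j$th constraint of the tuple. Points of different blocks are regarded as distinct. To keep blocks nonempty, we add to each a spare point that always belongs to $N$. A block has at most $|\Sigma|^{Dt}+1=m^{O(1)}$ points.

To sample $N$, draw $\lceil|\Sigma|/G\rceil$ independent pairs $(u,\alpha)$. Here $u$ is the variable at a uniform position of a uniform constraint, and $\alpha$ is uniform in $\Sigma$. A point belongs to $N$ if, for some drawn pair, one of its assignments gives $u$ the value $\alpha$.

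Suppose that $\phi$ is satisfiable, and fix an assignment satisfying all constraints. Its restrictions define one point in each block. Let $Z$ be the set of these points. A pair can put a point of $Z$ into $N$ only if $\alpha$ is the value of $u$ in this assignment. Thus $\Pr[N\cap Z\neq\emptyset]\le\lceil|\Sigma|/G\rceil/|\Sigma|\le2/G$.

Now suppose that $\phi$ is unsatisfiable, and take $\ell$ points from distinct blocks. We may assume that none is spare. Let $L(u)$ be the set of values that these points give to $u$. At least a $1/G$ fraction of the constraints can be satisfied using values from these lists.

We claim that $\mathbf E_u|L(u)|\ge G^2$. Otherwise, by Markov's inequality, at most a $D/G^2$ fraction of the constraints contain a variable with $|L(u)|>G^4$. Give every variable with a nonempty list a uniform value from that list. The expected fraction of satisfied constraints is at least

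$$\left(\frac1G-\frac D{G^2}\right)G^{-4D}>G^{-4D-2},$$

contradicting soundness.

Each pair therefore has $\alpha\in L(u)$ with probability at least $G^2/|\Sigma|$. The probability that all pairs fail is at most $e^{-G}$. □

### 3.4 Main Reduction

**Theorem 11** *For all $c,d,\lambda$ there is a constant $K$ for which the following holds. Given $\phi$ and a nonempty set $Y$ with $|Y|\le v$, a randomized polynomial-time algorithm outputs a sampler for a random map $\rho:\{0,1\}^Y\to\{0,1\}^n$, where $v\le n\le\mathrm{poly}(v)$. With probability $1-o(1)$ the sampler has these properties.*

1. *If $\phi$ is satisfiable, there is a fixed $V\subseteq[n]$ such that $\mathrm{OR}_V\circ\rho\ge\mathrm{OR}_Y$ except with negligible probability, and $\mathrm{OR}_V\circ\rho=\mathrm{OR}_Y$ except with probability $O(1/G)$.*
2. *If $\phi$ is unsatisfiable, then for every $h\in\mathsf{CIR}(d,n^c,k)$ there is a decision tree $\tau_\rho$ of depth at most $K$, determined by $h$ and the coins of the sampler, such that for every $z\in\{0,1\}^Y$,*
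$$\Pr_\rho\big[h(\rho(z))\ne\tau_\rho(z)\big]=O\big(n^{-c-2}+k\,v^{-1/(6K)}\big).$$

**Proof:** We describe and analyze a single round, and then compose a constant number of rounds.

**One round.** Let $K$ be any constant and $Y$ any nonempty finite set. Take a block system from Theorem 10, where $m$ is a power of 4 satisfying

$$m\ge(K\ell^{K+1})^8\qquad\text{and}\qquad m\ge|Y|^8.\tag{2}$$

Put $M=m^{2C+4}$. We introduce one variable for each element of $X\times[M]\times Y$. The *row* $(x,y)$ consists of the $M$ variables with first coordinate $x$ and last coordinate $y$. For a block $B$, the *cell* $(B,y)$ consists of the rows $(x,y)$ with $x\in B$. We say that this cell, its rows and its variables *touch* $B$. There are at most $m^{C+1}$ rows and at most $m^{3C+5}$ variables.

The projection $\rho$ replaces each variable by a constant or by one of the variables $z_y$, $y\in Y$, as follows.

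- Draw $N_K$. Independently declare each cell *live* with probability $m^{-1/2}$, and *dead* otherwise.
- In each row of a live cell $(B,y)$, select one variable uniformly and replace it by $z_y$. Set the rest of the row to 0.
- Fill a row $(x,y)$ of a dead cell with independent uniform bits if $x\in N_K$, and with zeros otherwise.

We view $\rho$ as a map from $\{0,1\}^Y$ to $\{0,1\}^{X\times[M]\times Y}$.

If $H$ is a fixed set of at most $K\ell^{K+1}$ blocks, then by (2) at most $m^{1/4}$ cells touch $H$. Therefore, for every integer $t\ge1$,

$$\Pr[\text{at least $t$ live cells touch }H]\le m^{-t/4}.\tag{3}$$

**Claim 12** *Let $\phi$ be satisfiable, let $V'\subseteq Y$, and put $V=Z\times[M]\times V'$. Then $\mathrm{OR}_V\circ\rho\ge\mathrm{OR}_{V'}$ except with negligible probability, and equality holds except with probability $O(1/G)$.*

**Proof:** Except with probability $|Y|e^{-\sqrt m}$, every $y$ has a live cell. Since $Z$ meets every block, each $z_y$ with $y\in V'$ then occurs in $\mathrm{OR}_V\circ\rho$. No other $z_y$ occurs. A variable of $V$ can be set to the constant 1 only if $N_K$ meets $Z$, which has probability at most $2K/G$. □

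**Claim 13** *Let $\phi$ be unsatisfiable, let $F$ be a $w$-DNF with $1\le w\le K$, and let $t\ge1$. Except with probability $m^{-t/4}$ plus a negligible term, $F\circ\rho$ is computed by a decision tree of depth at most $t$ whose leaves are $(w-1)$-DNFs.*

**Proof:** We may assume that no term is empty or contradictory. Choose a maximal family of terms in which no two touch a common block.

Suppose that the family has at least $\ell^{K+1}$ terms. By Lemma 9, except with negligible probability, $\ell$ of them use only points of $N_K$. Fix such an $N_K$. For each of these terms, with probability at least $4^{-K}$ all its cells are dead and the random bits satisfy it. These events are independent, because the terms use different cells. Hence $F\circ\rho$ is the constant 1 except with a further probability $\exp(-4^{-K}\ell)$.

Otherwise the family touches a set $H$ of at most $K\ell^{K+1}$ blocks, and by maximality every term of $F$ touches $H$. By (3), except with probability $m^{-t/4}$, fewer than $t$ live cells touch $H$. Query the variables $z_y$ of those cells. This fixes every variable that touches $H$, so every term is falsified or loses a literal. □

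**Claim 14** *Let $\phi$ be unsatisfiable, and let $p$ be a real polynomial of degree at most $w$, where $1\le w\le K$. There is a polynomial $p_\rho$ of degree at most $w-1$, determined by $p$ and $\rho$, such that for every $z\in\{0,1\}^Y$,*

$$\Pr_\rho\big[\mathrm{sgn}\,p(\rho(z))\ne\mathrm{sgn}\,p_\rho(z)\big]=O\big(v^{-1/(6K)}\big).$$

**Proof:** Write $a_U$ for the coefficient in $p$ of the monomial on the set $U$ of variables. To obtain $p_\rho$, delete from $p$ the monomials that consist of $w$ selected variables, and apply $\rho$ to the rest. The result has degree at most $w-1$. We will show that the deleted part is usually too small to change the sign.

For a set $R$ of $w$ distinct rows, define

$$\omega(R)=\Big(\sum_U a_U^2\Big)^{1/2},$$

where $U$ ranges over the $M^w$ sets with one variable in each row of $R$. Go through the sets $R$ with $\omega(R)>0$ in nonincreasing order of $\omega$. Keep a set if it touches no block touched by a previously kept set. Stop when $\ell^{K+1}$ sets have been kept, and let $\omega^*$ be the value of $\omega$ on the last one. If the list runs out first, put $\omega^*=0$.

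Let $H$ be the set of blocks touched by the kept sets. Every $R$ that avoids $H$ has $\omega(R)\le\omega^*$. By (3), except with probability $m^{-1/4}$, no live cell touches $H$. Condition on a set of live cells with this property.

*The deleted part is small.* Each set $R$ of $w$ rows in live cells contributes one deleted monomial, chosen uniformly among $M^w$. By Cauchy–Schwarz, its coefficient has expected magnitude at most $\omega^*M^{-w/2}$. So the sum $\Delta$ of the magnitudes of all deleted coefficients satisfies

$$\mathbf E\Delta\le m^{(C+1)w}\,\omega^*M^{-w/2}\le\omega^*/m.$$

We always have $|p(\rho(z))-p_\rho(z)|\le\Delta$. If $\omega^*=0$, we are done. Otherwise $\Delta\le\omega^*/\sqrt m$ except with probability $m^{-1/2}$, and it remains to prove

$$\Pr\big[\,|p(\rho(z))|\le\omega^*/\sqrt m\,\big]=O\big(\ell^{-1/(6K)}\big).\tag{4}$$

*The value of $p$ is large.* By Lemma 9, except with negligible probability, $\ell$ of the kept sets use only points of $N_K$. Fix $N_K$ and such sets $R_1,\dots,R_\ell$. Their rows lie in dead cells and are filled with uniform bits. Fix the contents of all other rows.

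Generate each row $r$ of $R_1\cup\dots\cup R_\ell$ by drawing two independent uniform strings $u^+,u^-$ and letting a uniform sign $\xi_r$ choose between them. A variable $s$ of this row then has the value

$$\frac{u_s^++u_s^-}2+\xi_r\eta_s,\qquad\text{where }\ \eta_s=\frac{u^+_s-u^-_s}2 .$$

Given the strings, $p(\rho(z))$ is a multilinear polynomial of degree at most $w$ in the signs. A monomial of $p$ contributes to the coefficient of $\prod_{r\in R_j}\xi_r$ only if it has a variable in each of the $w$ rows of $R_j$, and then it has no other variables. This coefficient is therefore

$$q_j=\sum_Ua_U\prod_{s\in U}\eta_s,$$

with $U$ ranging as in the definition of $\omega(R_j)$.

The $\eta_s$ are independent and symmetric, with $\mathbf E\eta_s^2=\mathbf E\eta_s^4=\frac12$. Thus $\mathbf Eq_j^2=2^{-w}\omega(R_j)^2$. By (1), $|q_j|\ge4^{-K}\omega^*$ with probability at least $\frac12 9^{-K}$. The $q_j$ are independent, so by the Chernoff bound this holds for $\Omega(\ell)$ indices $j$, except with negligible probability. Since $2/\sqrt m\le4^{-K}$, Theorem 6 gives (4). □

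**Composing the rounds.** Put $A=8(3C+5)$, and define

$$t_i=4(2c+2)A^i,\qquad w_i=1+t_1+\dots+t_i,\qquad w_0=1.$$

Let $i_0=0$ and $i_j=i_{j-1}+w_{i_{j-1}}$ for $j=1,\dots,d$. We use $I=i_d$ rounds and set $K=w_I$. These constants depend only on $c$, $d$ and $C$.

Let $Y_I$ be the set $Y$ given in the theorem, and let $m_I$ be the least power of 4 that is at least $(K\ell^{K+1})^8$. For $i<I$ put $m_i=m_{i+1}^A$. For $i=I,\dots,1$, construct a block system on a set $X_i$ with $m_i$ blocks, and put $Y_{i-1}=X_i\times[M_i]\times Y_i$. With probability $1-o(1)$, all $I$ constructions succeed.

Condition (2) holds in every round, because $|Y_I|\le\ell$ and $|Y_i|\le m_{i+1}^{3C+5}=m_i^{1/8}$ for $1\le i<I$. Let $\rho_i:\{0,1\}^{Y_i}\to\{0,1\}^{Y_{i-1}}$ be independent projections as above, and define

$$\rho=\rho_1\circ\dots\circ\rho_I,\qquad n=|Y_0|.$$

Then $v\le n\le m_1^A=m_i^{A^i}$ for every $i$. In particular, $n=\mathrm{poly}(v)$ and

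$$m_i^{-t_i/4}\le n^{-2c-2}.\tag{5}$$

Property 1 follows by applying Claim 12 to each round.

For property 2 we process $h$ one layer at a time. After round $i_j$, each gate of depth at most $j$ will have been assigned a decision tree over $Y_{i_j}$ of depth at most $w_{i_j}$, determined by $\rho_1,\dots,\rho_{i_j}$. For $j=0$ the inputs are trees of depth 1. Composing a tree with a later projection does not increase its depth.

Consider a gate of depth $j$, and replace its inputs by their trees. These have depth at most $w=w_{i_{j-1}}$, and layer $j$ has exactly $w$ rounds at its disposal.

- An AND or OR gate is now a $w$-DNF or the negation of one. In each round $i$ of the layer, apply Claim 13 with $t=t_i$ to every current leaf. After $w$ rounds the leaves are constants, and the tree has depth at most $w_{i_j}$. If an application fails, assign the gate the constant 0.
- A threshold gate now tests whether $p\ge0$ for a polynomial $p$ of degree at most $w$. In each round $i$ of the layer, replace $p$ by $p_{\rho_i}$. After $w$ rounds the polynomial is a constant, and we assign the gate the resulting truth value.

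Let $\tau_\rho$ be the tree of the output gate.

Claim 13 is applied at most $I2^K$ times per gate, each time to a DNF determined by the earlier rounds. By (5), the probability that some application fails is $O(n^{-c-2})$.

Now fix $z$. The point $z^{(i)}=\rho_{i+1}\circ\dots\circ\rho_I(z)$ is independent of $\rho_1,\dots,\rho_i$, so Claim 14 applies to it in round $i$. The probability that one of the at most $kI$ polynomial replacements changes the sign at the corresponding point $z^{(i)}$ is $O(kv^{-1/(6K)})$.

If neither event occurs, induction on the depth shows that the tree of every gate gives the value of that gate on the input $\rho(z)$. In particular, $h(\rho(z))=\tau_\rho(z)$. □

### 3.5 Results and Applications

It remains to choose inputs $z$ that a disjunction can tell apart and a shallow decision tree cannot. Distributions of this kind are well known [5, 15]. We include a construction with the one-sided error that we need.

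**Lemma 15** *There are efficiently samplable distributions $P_0,P_1$ on $\{0,1\}^{KG}$ under which every decision tree of depth $K$ has the same acceptance probability, and such that the zero string has probability $1-O(1/G)$ under $P_0$ and probability 0 under $P_1$.*

**Proof:** Let $J=\{0,1,G,2G,\dots,KG\}$, and for $j\in J$ put $\gamma_j=\prod_{j'\in J\setminus\{j\}}(j-j')^{-1}$. Since $|J|=K+2$, Lagrange interpolation gives $\sum_j\gamma_jq(j)=0$ for every univariate polynomial $q$ of degree at most $K$. In particular, the positive and the negative $\gamma_j$ have the same total magnitude.

For $P_0$, choose $j$ with probability proportional to $|\gamma_j|$ among the indices where $\gamma_j$ has the sign of $\gamma_0$. For $P_1$, do the same among the other indices. In both cases output a uniform string of Hamming weight $j$.

Given $j$, the acceptance probability of a depth-$K$ tree is a polynomial in $j$ of degree at most $K$. So it has the same average under $P_0$ and $P_1$. Finally, $|\gamma_0|=1/(K!\,G^K)$, the number $\gamma_1$ has the opposite sign, and $|\gamma_j|=O(G^{-K-1})$ for $j\ge G$. □

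**Theorem 16 (same as 2)** *For all $c,d,\lambda$ there is $\delta>0$ such that distinguishing the two cases of Theorem 2 is* NP*-hard under randomized reductions.*

**Proof:** Apply Theorem 11 with $Y=[KG]$. For $b\in\{0,1\}$, let $\mathcal D_b$ be the distribution of $\rho(z)$, where $z\sim P_b$ is independent of $\rho$.

If $\phi$ is satisfiable, property 1 and Lemma 15 give

$$\Pr_{\mathcal D_1}[\mathrm{OR}_V=0]=v^{-\omega(1)},\qquad\Pr_{\mathcal D_0}[\mathrm{OR}_V=1]=O(1/G).\tag{6}$$

Suppose that $\phi$ is unsatisfiable and $h\in\mathsf{CIR}(d,n^c,k)$. For each outcome of the sampler, $\tau_\rho$ has the same acceptance probability under $P_0$ and $P_1$. Property 2 therefore gives

$$\Big|\Pr_{\mathcal D_1}[h=1]-\Pr_{\mathcal D_0}[h=1]\Big|=O\big(n^{-c-2}+kv^{-1/(6K)}\big).\tag{7}$$

Since $n=\mathrm{poly}(v)$, we can choose a constant $\delta\in(0,1)$ with $n^{3\delta}\le v^{1/(6K)}$. The bound (7) is then $O(n^{-2\delta})$ for $k\le n^\delta$, and $O(n^{-c-2})$ for $k=0$.

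Draw independent examples $(x,b)$, with $b$ uniform and $x\sim\mathcal D_b$. There are $2^{O(s^2)}$ threshold functions of $s$ Boolean inputs, so $\mathsf{CIR}(d,n^c,n^c)$ contains $2^{\mathrm{poly}(n)}$ functions. By Hoeffding's inequality and a union bound, polynomially many examples ensure that, with probability $1-o(1)$, all their agreement rates are within $n^{-c-2}$ of their expectations.

Now complement the coordinates and the labels. If $\phi$ is unsatisfiable, (7) gives the second case of the theorem. If $\phi$ is satisfiable, (6) gives a monotone monomial with disagreement rate $O(1/G)+n^{-c-2}$. This is at most $2^{-\log^{1-\lambda}n}$, because $\log G=\Omega(\log^{1-\lambda/2}n)$. □

**Theorem 17 (same as 1)** *Let $\mathcal H$ be the class of thresholds of $n^c$ monomials. Unless $\mathsf{NP}=\mathsf{RP}$, $\mathsf{MMon}/\mathcal H$-MA cannot be approximated within $2-\epsilon$ in polynomial time.*

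**Proof:** We have $\mathcal H\subseteq\mathsf{CIR}(2,n^{c+1},1)$. Apply Theorem 2 with depth 2 and exponent $c+1$. In its first case, a $(2-\epsilon)$-approximation returns a hypothesis with agreement rate at least $(1-o(1))/(2-\epsilon)$, which exceeds $\frac12$ by a constant. In the second case no such hypothesis exists. □

**Corollary 18 (same as 3)** *For all $c,d,\lambda$ there is $\delta>0$ such that, unless $\mathsf{NP}=\mathsf{RP}$, $\mathsf{MMon}/\mathsf{CIR}(d,n^c,n^\delta)$-MD cannot be approximated within $2^{\log^{1-\lambda}n}$ in polynomial time.*

**Proof:** Apply Theorem 2 with $\lambda/2$ in place of $\lambda$. In the first case, such an approximation has disagreement rate $o(1)$. In the second, every hypothesis has disagreement rate at least $\frac12-o(1)$. □

The error in (6) is essentially one-sided, so repetition removes it.

**Corollary 19 (same as 4)** *Theorem 2 holds with a first case in which a monotone read-once DNF with at most $\log^\lambda n$ terms agrees with every example.*

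**Proof:** Construct $\mathcal D_0,\mathcal D_1$ with $c+1$ in place of $c$, and put $r=\lfloor\log^\lambda n\rfloor$. An example now consists of a uniform label $b$ and $r$ independent strings $x^1,\dots,x^r\sim\mathcal D_b$. It has $n'=rn$ coordinates.

If $\phi$ is satisfiable, then by (6) the function $\bigwedge_j\mathrm{OR}_V(x^j)$ errs with probability at most $rv^{-\omega(1)}+O(1/G)^r$. This is negligible, because $r\log G=\Omega(\log^{1+\lambda/2}n)$. So, with probability $1-o(1)$, it agrees with an entire sample of polynomial size. After complementation it is a monotone read-once DNF with $r$ terms.

If $\phi$ is unsatisfiable, change the $r$ strings from $\mathcal D_0$ to $\mathcal D_1$ one at a time. Fixing the other strings turns a circuit in $\mathsf{CIR}(d,(n')^c,k)$ into one in $\mathsf{CIR}(d,n^{c+1},k)$. By (7), the total change in acceptance probability is $O(rn^{-2\delta})$ for $k\le(n')^{\delta/2}$, and $O(rn^{-c-3})$ for $k=0$. Sampling as in Theorem 16 proves the statement, with $\delta/2$ in place of $\delta$. □

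## 4 Discussion and Further Work

The decay of the factor $1+\frac1W$ in [13] comes from the method of extracting a single monomial. The approximation threshold itself stays at 2 for votes of every polynomial size.

Our reduction depends on the depth and size of the hypotheses, and its exponent grows very quickly with the depth. This dependence is inherent in the construction. Except with negligible probability, a cell is live with $z_y=1$ exactly when each of its rows contains a single 1. A sufficiently deep $\mathsf{AC}^0$ circuit can therefore undo all the rounds without knowing an assignment, which is consistent with the obstacles described in [3].

Three questions remain open.

- With threshold gates we exclude advantage $n^{-\delta}$ for one small $\delta$. Can every inverse polynomial be excluded, as it is for $\mathsf{AC}^0$?
- Projections do not simplify parity gates. Does Theorem 2 hold for $\mathsf{AC}^0[\oplus]$ hypotheses?
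- Can the reduction be made deterministic?
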